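\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\bY}{\mathbf Y}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Rates for Supervised FPC Reduction\\ in High-Dimensional Function-on-Function Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convenient way to fit a function-on-function regression with many features is to represent every curve through the first $K$ Functional Principal Components (FPCs) of the response. This \emph{supervised reduction}, used by the \texttt{FAStEN} method, requires a single eigendecomposition. We determine what it loses in the worst case, up to constants and for every $K$ up to the sample size $n$, in a sparse Gaussian model. The answer is governed by the noise. Let the eigenvalues of the features and of the noise decay with exponents $a$ and $b$, and let $c$ be the worst-case exponent of the signal. For estimating the coefficient surfaces, $K$ response components are worth $K^{\min(b/c,\,c/b)}$ ideal ones. The minimax estimation rate is therefore attainable if and only if $b\le c^2$. For prediction there is a further phase, in which the sampling error of the FPCs helps, and the threshold moves to $b\le c^2+a(c-1)$. This phase rests on a new small-ball bound for empirical principal subspaces. No eigenvalue spacing or sample splitting is needed.
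\end{abstract}

\section{Introduction}

Regressions in which the response and thousands of candidate features are all curves now arise in several fields, neuroimaging among them. Penalized methods such as the group Lasso \citep{yuan} and the Elastic Net \citep{zou} apply to these problems once each curve has been replaced by a short vector of scores. The choice of scores matters, because no optimization can restore what they discard.

In functional data analysis, the usual choice is to expand each variable in its own Functional Principal Components \citep[FPCs;][]{yao}. Optimal rates are known for estimators built on the FPCs of the feature \citep{crambes,imaizumi}. With $n$ observations and $p$ features, the model is
\begin{equation}\label{eq:model}
\cY_i=\sum_{j=1}^p\cB_j\cX_{ij}+\epsilon_i,\qquad(\cB_jx)(t)=\int_0^1\cB_j(t,s)x(s)\,ds,\qquad i=1,\dots,n,
\end{equation}
where all curves lie in $\LL^2=\LL^2[0,1]$ and each surface $\cB_j$ is identified with a Hilbert--Schmidt (HS) operator. For this model, \citet{boschi} propose a shortcut as part of their method \texttt{FAStEN}: expand \emph{all the features in the FPCs of the response}. They call this the supervised reduction, report that it is faster and no less accurate in their simulations, and use it to analyze more than 55,000 brain voxels. Their theory covers only the unsupervised version.

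It is not obvious that the shortcut should work. The signal shows us the range of the $\cB_j$, whereas the features must be resolved along the range of the adjoints $\cB_j^*$, and these two spaces can be orthogonal. In this paper, we ask when the supervised reduction is rate optimal and how many components it then needs.

We find that its worst-case accuracy comes from the noise. The response FPCs are split between directions of large signal and directions of large noise. The former can be useless for representing the features, while the latter supply a generic basis of smooth functions. If the noise is too smooth, the signal crowds out this basis. If it is too rough, it crowds out the signal. We compute the resulting error in all regimes, with matching upper and lower bounds. For prediction with smooth noise and large $K$, the \emph{empirical} FPCs turn out to be polynomially better than the population FPCs that they estimate.

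The rest of the paper proceeds as follows. In Section~\ref{sec:method}, we describe the reduction, the directions it discards, and a penalized estimator. In Section~\ref{sec:theory}, we state the rates and compare them with earlier work. In Section~\ref{sec:impl}, we discuss the choice of $K$. Section~\ref{sec:concl} contains final remarks. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Supervised FPC representation}

Write $(f\otimes g)w=\langle g,w\rangle f$. Let $\Sigma$ be the covariance operator of the centered response, with eigenvalues $\upsilon_1\ge\upsilon_2\ge\cdots$, and let $\hat\Sigma=n^{-1}\sum_i\cY_i\otimes\cY_i$. For $1\le K\le n$, let $\Upsilon_1,\dots,\Upsilon_K$ be the leading eigenfunctions of $\hat\Sigma$. Let $P$ be the projection onto their span, and $Q=I-P$. The supervised reduction restricts the surfaces to the random linear space
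\[
\cM_K=\{\cB'=(\cB_1',\dots,\cB_p'):\ \cB_j'=P\cB_j'P\text{ for all }j\}.
\]
We call an estimator \emph{supervised} if it takes values in $\cM_K$. This includes supervised \texttt{FAStEN} with any penalty parameters, adaptive weights or least squares refit.

To measure smoothness, fix an orthonormal \emph{reference basis} $(e_\ell)_{\ell\ge1}$ of $\LL^2$ and set
\[
\Lambda e_\ell=\ell^{-1}e_\ell,\qquad\|w\|_s^2=\sum_\ell\ell^{2s}\langle w,e_\ell\rangle^2,\qquad\|\cB_j\|_s^2=\sum_\ell\ell^{2s}\|\cB_je_\ell\|^2,\qquad\|\cB\|_s^2=\sum_j\|\cB_j\|_s^2.
\]
Thus $\|\cB\|_0$ is the usual $\LL^2$ norm of the surfaces. We also write $|w|_\Sigma^2=\langle w,\Sigma w\rangle$. The positive constants $C$ and $\delta$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of each statement. They never depend on $n$, $K$ or $p$.

\subsection{The discarded directions}

The loss due to the reduction is determined by $\ker P$. A first and standard fact is that this space contains no direction of large variance.

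\begin{proposition}\label{prop:basic}
Let the $\cY_i$ be i.i.d.\ centered Gaussian with $0<\upsilon_k\le\kappa k^{-d}$, where $d>1$. With probability at least $1-Ce^{-\delta n}$, every $w\in\ker P$ satisfies $|w|_\Sigma^2\lesssim K^{-d}\|w\|^2$.
\end{proposition}

The next result is our main technical tool (see Appendix~\ref{app:fpc} for both proofs).

\begin{proposition}\label{prop:sketch}
Let the $\cY_i$ be i.i.d.\ centered Gaussian with $0<\upsilon_k\le\kappa k^{-c}$, where $c\ge2$, and let $a>1$. With probability at least $1-Ce^{-\delta K}$, every $w\in\ker P$ satisfies
\[
|w|_\Sigma^2\lesssim\frac nK\,K^{-a-c}\,\|w\|_{a/2}^2 .
\]
\end{proposition}

No relation between $\Sigma$ and the reference basis is assumed. The bound fails for population FPCs when $K^{a+1}\gg n$, since they can discard $w=e_1$ while $|e_1|_\Sigma^2\asymp K^{-c}$. Empirical FPCs pick up small random components along the directions of lower variance. Proposition~\ref{prop:sketch} shows that these components act as a random sketch of smooth functions.

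\subsection{Penalized estimator}

We consider the convex problem
\begin{equation}\label{eq:est}
\hat\cB\in\arg\min_{\cB'\in\cM_K}\ \frac1{2n}\sum_{i}\Big\|\cY_i-\sum_j\cB_j'\cX_{ij}\Big\|^2+\sum_j\Big(\lambda_1\|\cB_j'\|_{(j)}+\frac{\lambda_2}2\|\cB_j'J\|_\HS^2\Big),
\end{equation}
where $\|\cB_j'\|_{(j)}^2=n^{-1}\sum_i\|\cB_j'\cX_{ij}\|^2+\lambda_2\|\cB_j'J\|_\HS^2$. The projection $J$ is the identity, except for very smooth surfaces (see Theorem~\ref{th:est}). With $J=I$, the minimizer depends on the data only through the scores on $\Upsilon_1,\dots,\Upsilon_K$, and the reference basis plays no role. The objective is then that of \texttt{FAStEN} with unit weights and a standardized group norm. Penalties of this kind are due to \citet{meier} and \citet{suzuki}; see \citet{guo} for functional features.

\section{Minimax properties}\label{sec:theory}

Fix $a,b>1$, $r\ge0$, $\kappa\ge1$ and an integer $p_0\ge1$, and put
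\[
c=a+2r+1 .
\]
We use the following conditions on model \eqref{eq:model}.
\begin{enumerate}[label=\textbf{\Alph*.}]
\item The vectors $(\cX_{i1},\dots,\cX_{ip},\epsilon_i)$ are i.i.d.\ centered Gaussian, with errors independent of features.
\item $\kappa^{-1}\sum_j\|w_j\|_{-a/2}^2\le\Var\big(\sum_j\langle\cX_{ij},w_j\rangle\big)\le\kappa\sum_j\|w_j\|_{-a/2}^2$ for all $w_1,\dots,w_p\in\LL^2$.
\item $\kappa^{-1}\|w\|_{-b/2}^2\le\Var\langle\epsilon_i,w\rangle\le\kappa\|w\|_{-b/2}^2$ for all $w\in\LL^2$.
\item The active set $S=\{j:\cB_j\ne0\}$ has at most $p_0$ elements, and $\|\cB\|_r\le1$.
\item $\log p\le n^{1/c}$.
\end{enumerate}
Conditions \textbf B and \textbf C fix the smoothness of features and noise, whose eigenvalues decay as $\ell^{-a}$ and $\ell^{-b}$. Their covariances need not commute, and the features may be correlated. Under \textbf B, the excess prediction error of $\cB'$ is of order $\|\cB'-\cB\|_{-a/2}^2$. Condition \textbf D with $r=0$ allows arbitrary square integrable surfaces of bounded norm. We show in Appendix~\ref{app:approx} that the eigenvalues of the signal are $O(k^{-c})$. Finally, \textbf E allows exponentially many features.

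Our rates involve three \emph{effective numbers of components}:
\[
M_0=K^{\min(b/c,\,1)},\qquad M=K^{\min(b/c,\,c/b)},\qquad
M_+=\begin{cases}M&b\le c,\\[2pt]\max\big\{M,\ (K^{a+c+1}/n)^{1/(a+b)}\big\}&b>c.\end{cases}
\]
They satisfy $M\le M_+\le M_0\le K$. Suprema below are over all models satisfying \textbf A--\textbf D. The first theorem gives the error due to the reduction itself.

\begin{theorem}\label{th:approx}
For all $p\ge1$ and $1\le K\le n$:
\begin{enumerate}[label=(\roman*)]
\item Estimation: $\ \sup\,\EE\min_{\cB'\in\cM_K}\|\cB'-\cB\|_0^2\asymp M^{-2r}$.
\item Prediction: $\ \sup\,\EE\min_{\cB'\in\cM_K}\|\cB'-\cB\|_{-a/2}^2\asymp M_+^{1-c}$.
\item Reduction of the response alone: $\ \sup\EE\|Q\cB\|_0^2\asymp M_0^{-2r}$ and $\sup\EE\|Q\cB\|_{-a/2}^2\asymp M_0^{1-c}$.
\end{enumerate}
\end{theorem}

Part (iii) is a lower bound for every method that truncates the response to $K$ FPCs, including unsupervised \texttt{FAStEN}. When $b\le c$ we have $M=M_+=M_0$, so reducing the features to the same basis costs only a constant factor more than leaving them unreduced. When $b>c$, it costs a power of $K$ in prediction, and also in estimation if $r>0$.

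The second theorem accounts for fitting the surfaces on the same sample that produced the basis.

\begin{theorem}\label{th:est}
Assume \textbf A--\textbf E. Let $L=\min(M,n^{1/c})$, $\lambda_2=L^{-a}$ and $\lambda_1=C_2L^{(1-c)/2}$, with $C_2$ a large enough constant. Take $J=I$ if $2r\le a$, and otherwise let $J$ project onto the closed span of $\{e_\ell:\ell>L\}$. There are constants $C_3,C_4$ such that, with probability at least $1-C\exp(-n^{1/c})$, the estimator \eqref{eq:est} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Estimation and prediction: $\|\hat\cB-\cB\|_0^2\lesssim L^{-2r}$ and $\|\hat\cB-\cB\|_{-a/2}^2\lesssim L^{1-c}$.
\item Selection: if $\|\cB_j\|_{-a/2}\ge C_4\lambda_1$ for all $j\in S$, then $\{j:\|\hat\cB_j\|_{(j)}>C_3\lambda_1\}=S$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:minimax}
Under \textbf E, with infima over all supervised estimators with $K\le n$ components,
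\[
\inf\sup\EE\|\hat\cB-\cB\|_0^2\asymp\min(M,n^{1/c})^{-2r},\qquad\inf\sup\EE\|\hat\cB-\cB\|_{-a/2}^2\asymp\min(M_+,n^{1/c})^{1-c}.
\]
Over all estimators, the minimax rates are $n^{-2r/c}$ and $n^{-(c-1)/c}$.
\end{theorem}

Proofs are in Appendices~\ref{app:approx} and~\ref{app:stat}. The estimator \eqref{eq:est} thus has the best supervised estimation rate for every $K$, and the best supervised prediction rate whenever $M_+\asymp M$. The latter holds if $b\le c$ or $K^{a+1-ac/b}\lesssim n$. In the remaining phase, our optimal predictor still sees new curves only through their $K$ scores, but its training uses the unreduced curves and the reference basis.

The unrestricted rates are classical for one feature \citep{crambes,imaizumi}; the new content is the rates under the reduction. The closest work that we know is \citet{zhao}, who project all nodes of a functional graphical model onto the FPCs of the target node. They motivate this basis heuristically, and their guarantees are stated in terms of its truncation error. Theorem~\ref{th:approx} evaluates an error of this kind, for which we know of no earlier rate. \citet{imaizumi} study the opposite reduction, which expands the response in the FPCs of the feature. They require spaced eigenvalues and $o(n^{1/(2a+2)})$ components, and they leave aside truncation in the response FPCs. \citet{brogat} bound the error of reduced-rank regression under conditions comparing signal and noise covariances, without reducing the inputs to an output basis.

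For $K=n$, the space $\ker P$ is the kernel of $n$ independent Gaussian functionals, and Proposition~\ref{prop:sketch} amounts to the bound of \citet{hinrichs} on random sections of ellipsoids. For $K<n$, the functionals are selected by an eigendecomposition and are no longer independent. We handle this by a change of measure under small rotations, a device that \citet{wahl} used for minimax lower bounds on eigenspaces. We also treat the spectral tail of a Gram matrix as a multiple of the identity, as in \citet{bartlett}.

\section{Implementation specifics}\label{sec:impl}

\paragraph{Selection of $K$.}
Solving $M\gtrsim n^{1/c}$ and $M_+\gtrsim n^{1/c}$ for $K$ in Theorem~\ref{th:minimax} gives the following.

\begin{corollary}
Under \textbf E, a supervised estimator can attain the unrestricted minimax rate if and only if $K\gtrsim n^\gamma$, where $\gamma$ is as follows.
\begin{center}
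\begin{tabular}{lcc}
\toprule
&Estimation $(r>0)$&Prediction\\
\midrule
$b\le c$&$1/b$&$1/b$\\[4pt]
$b>c$&$\dfrac b{c^2}$&$\min\Big\{\dfrac b{c^2},\ \dfrac{a+b+c}{c(a+c+1)}\Big\}$\\
\bottomrule
\end{tabular}
\end{center}
In particular, some $K\le n$ suffices if and only if $b\le c^2$ for estimation, and if and only if $b\le c^2+a(c-1)$ for prediction.
\end{corollary}

Since $\cM_K\subset\cM_n$, a data-driven $K$ cannot move these thresholds. For $r=0$, the prediction threshold is $b\le a^2+(a+1)^2$. The usual truncation level $K\asymp n^{1/c}$ is enough only when $b=c$. Otherwise $K$ must be polynomially larger, and in \eqref{eq:est} the variance is controlled by the Ridge term.

\paragraph{Mat\'ern designs.}
A Mat\'ern process of smoothness $\nu$ on $[0,1]$ has the Sobolev space of order $\nu+1/2$ as its reproducing kernel space \citep{kanagawa}. These spaces form an interpolation scale. Hence independent Mat\'ern features with a common kernel and Mat\'ern errors satisfy \textbf B and \textbf C with exponents $2\nu+1$, taking $(e_\ell)$ to be the eigenbasis of the smoother process. The simulations of \citet{boschi} use $\nu=3.5$ for the features and $\nu=2.5$ for the errors, so that $a=8$, $b=6$ and $c\ge9$. Their data are therefore generated in the regime $b\le c$, whatever the shape of the surfaces. This is consistent with the good behavior that they report.

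\section{Conclusions}\label{sec:concl}

We determined the worst-case cost of representing all functional features in the FPCs of the response. Relative to truncating the response alone, it is a constant factor exactly when the noise is at least as rough as the worst-case signal. With smoother noise, additional components compensate up to an explicit threshold, which is higher for prediction than for estimation.

Our results concern Gaussian curves and a bounded number of active features, and our tuning uses the exponents $a$, $b$ and $r$. The lower bounds apply to supervised \texttt{FAStEN} itself, while the upper bounds in Theorem~\ref{th:est} are for its standardized variant \eqref{eq:est}. Natural next steps are adaptive tuning and a growing active set, in which many signals compete with the noise for the same $K$ components.

\appendix

\section{Results on empirical FPCs}\label{app:fpc}

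We write $\rho_k(\cdot)$ for the $k$-th largest eigenvalue. Define $\bY:\LL^2\to\mathbb R^n$ by $\bY w=(\langle\cY_i,w\rangle)_i$. Let $A=\bY\bY^*$ be the Gram matrix, and let $\Pi$ project onto its $K$ leading eigenvectors. By the singular value decomposition,
\begin{equation}\label{eq:svd}
\Pi\bY=\bY P,\qquad\|Pw\|^2\le\|\Pi\bY w\|^2/\rho_K(A).
\end{equation}

We use four known facts. Let $Z_1,\dots,Z_n$ be i.i.d.\ centered Gaussian in a separable Hilbert space, with covariance $\Theta$, sample covariance $\hat\Theta$ and Gram matrix $G$.
\begin{enumerate}[label=(T\arabic*)]
\item If $\|\Theta\|\le1$ and $\max(1,\tr\Theta)\le x\le n$, then $\|\hat\Theta-\Theta\|\le C\sqrt{x/n}$ with probability at least $1-e^{-x}$ \citep{koltchinskii}.
\item With probability at least $1-2e^{-x}$, $\big|\|Z_1\|^2-\tr\Theta\big|\le2\sqrt{x\tr\Theta^2}+2x\|\Theta\|$ \citep{laurent}. Apply this to $\sum_iu_iZ_i$, with $u$ in a $1/4$-net of the unit sphere of size at most $9^n$. It follows that for each $\beta>0$ there is $C_1\ge1$ such that, with probability at least $1-e^{-\beta n}$,
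\[
\|G-(\tr\Theta)I\|\le C_1n\big(\|\Theta\|+\sqrt{\tr\Theta^2/n}\big).
\]
\item The smallest singular value of an $m\times K$ standard Gaussian matrix, $m\ge K$, is at least $\sqrt m-\sqrt K-x$ with probability at least $1-e^{-x^2/2}$ \citep{davidson}.
\item The ellipsoid $\mathcal E=\{w:\|w\|_{a/2}\le1\}$ contains a $K^{-a/2}$-net $\mathcal N$ for the $\LL^2$ norm with $|\mathcal N|\le e^{C_0K}$, where $C_0$ depends only on $a$ \citep{kolmogorov}.
\end{enumerate}

\begin{lemma}\label{lem:cov}
Let the $Z_i$ take values in $\LL^2$, and suppose $\rho_k(\Lambda^s\Theta\Lambda^s)\le\tau k^{-q}$ for all $k$, where $s\ge0$ and $q>1$. With probability at least $1-Ce^{-\delta n}$, for all $w$,
\[
\big||w|_{\hat\Theta}^2-|w|_\Theta^2\big|\le\tfrac12|w|_\Theta^2+C\tau n^{-q}\|w\|_s^2,
\]
where $C$ and $\delta$ depend only on $q$.
\end{lemma}

\begin{proof}
Put $\Theta'=\Lambda^s\Theta\Lambda^s$ and $\xi=C\tau n^{-q}$. The covariance of $(\Theta'+\xi)^{-1/2}\Lambda^sZ_i$ has norm at most $1$. Its trace is at most $\sum_k\min(1,\tau k^{-q}/\xi)\le\frac q{q-1}C^{-1/q}n$. For $C$ large, (T1) with $x=\delta n$ gives $\pm(\Lambda^s\hat\Theta\Lambda^s-\Theta')\preceq\frac12(\Theta'+\xi)$. Evaluate this at $\Lambda^{-s}w$.
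\end{proof}

\subsection{Proposition~\ref{prop:basic}}

\begin{proof}
Lemma~\ref{lem:cov} with $s=0$ gives $\hat\Sigma\preceq\frac32\Sigma+Cn^{-d}I$ and $\Sigma\preceq2\hat\Sigma+Cn^{-d}I$. The first inequality implies $\rho_{K+1}(\hat\Sigma)\lesssim K^{-d}$. On $\ker P$ we have $|w|_{\hat\Sigma}^2\le\rho_{K+1}(\hat\Sigma)\|w\|^2$, so the second inequality gives the claim.
\end{proof}

\subsection{Proposition~\ref{prop:sketch}}

The idea is that a small random rotation barely changes the law of the sample, yet moves any fixed $w$ away from $\ker P$. Hence $w$ is exponentially unlikely to lie near $\ker P$, and we can take a union bound over a net.

\begin{proof}
We may assume $K\ge8$. Take $\mathcal E,\mathcal N,C_0$ from (T4), set $\beta=2C_0+5$, and take the corresponding $C_1$ from (T2).

\medskip\noindent\emph{Step 1: removing the spectral tail.}
Let $E_N$ project onto the first $N$ eigenfunctions of $\Sigma$, and put
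\[
A_N=\bY E_N\bY^*,\qquad T_N=\sum_{k>N}\upsilon_k,\qquad h_N=\upsilon_{N+1}+\Big(\frac1n\sum_{k>N}\upsilon_k^2\Big)^{1/2}.
\]
The \emph{levels} are the numbers $t_i=2^{-i}h_{K-1}$, $0\le i\le i_*$, where $i_*$ is the least positive integer with $t_{i_*}\le K^{-a-c}$. Since $h_{K-1}\lesssim K^{-c}$, there are $O(\log K)$ of them. For a level $t$, let $N=N(t)$ be the least integer with $h_N\le t$, and set $\tilde A_t=A+(2C_1nt-T_N)I$. This matrix has the same eigenvectors as $A$, in the same order. By (T2), with probability at least $1-e^{-\beta n}$,
\begin{equation}\label{eq:sandwich}
A_N+C_1ntI\preceq\tilde A_t\preceq A_N+3C_1ntI .
\end{equation}
Call $t$ \emph{resolved} if $\rho_K(\tilde A_t)\ge6C_1nt$. In that case define $\Psi_t=\tilde A_t^{-1/2}\Pi\bY$, the inverse being taken on the range of $\Pi$. Finally, let $F_t$ be the spectral projection of $\Sigma$ on $[0,96C_1t]$, and set $\omega_t(w)=|F_tw|_\Sigma$.

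\medskip\noindent\emph{Step 2: a small-ball bound.}
Let $\theta^2=\delta_0K^c/n$. We claim that there are constants $\delta_0,\eta>0$ such that, for each level with $N\ge K$ and each fixed $w$, the event
\[
\mathcal F=\big\{t\text{ is resolved and }\|\Psi_tw\|<\eta\,\theta\sqrt K\,\omega_t(w)\big\}
\]
has probability at most $3e^{-(C_0+2)K}$.

We may assume $\omega=\omega_t(w)>0$. The function $v=\Sigma F_tw/\omega$ satisfies
\[
\langle v,w\rangle=\omega,\qquad\|\Sigma^{-1/2}v\|=1,\qquad\|\Sigma^{1/2}v\|\le96C_1t .
\]
Independently of the sample, draw $y\sim N(0,E_N-E_{\lfloor K/2\rfloor})$, and set
\[
\Omega=\theta(y\otimes v-v\otimes y),\qquad O=e^\Omega,\qquad W=\Sigma^{-1/2}\Omega\Sigma^{1/2}.
\]
The operator $O$ is orthogonal, and $\EE\|W\|_\HS^2\lesssim\theta^2(T_{\lfloor K/2\rfloor}+t^2N/\upsilon_N)$. By minimality of $N$, we have $t^2<h_{N-1}^2\le2\upsilon_N^2+2\upsilon_NT_{N-1}/n$. Since $c\ge2$ and $N,n\ge K$,
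\[
t^2N/\upsilon_N\lesssim N^{1-c}+N^{2-c}/n\lesssim K^{1-c}.
\]
Also $T_{\lfloor K/2\rfloor}\lesssim K^{1-c}$, so $\EE\|W\|_\HS^2\le K/(288n)$ for $\delta_0$ small. Call $y$ \emph{good} if $\|W\|_\HS^2\le K/(144n)$ and $\langle v,\Omega w\rangle\ge0$. The first quantity is even in $y$ and the second is odd. By Markov's inequality and symmetry, $y$ is good with probability at least $1/4$.

Fix a good $y$. The rotated sample $(O^*\cY_i)$ has covariance $\Sigma^{1/2}R\Sigma^{1/2}$, where $R=e^{-W}e^{-W^*}$. The operator $R-I$ has finite rank, and $\|R-I\|_\HS\le e^{2\|W\|_\HS}-1\le3\|W\|_\HS\le1/4$. For $\sigma\ge3/4$, the density of $N(0,1)$ relative to $N(0,\sigma)$ has second moment $\sigma/\sqrt{2\sigma-1}\le e^{(\sigma-1)^2}$ under the latter law. Diagonalizing $R$, the corresponding second moment for the two samples is at most $\exp(n\|R-I\|_\HS^2)\le e^K$. Rotating the sample leaves $A$ unchanged and replaces $\Psi_t$ by $\Psi_tO$. The Cauchy--Schwarz inequality therefore gives
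\begin{equation}\label{eq:change}
\PP[\mathcal F]^2\le e^K\,\PP\big[t\text{ is resolved and }\|\Psi_tOw\|<\eta\theta\sqrt K\omega\ \big|\ y\big].
\end{equation}

Next, $\Omega$ is skew with rank at most two, and has the same nonzero eigenvalues as $W$. So $\varphi=\|\Omega\|\le\|W\|\le1$, and
\[
O=I+\frac{\sin\varphi}\varphi\,\Omega+\frac{1-\cos\varphi}{\varphi^2}\,\Omega^2 .
\]
It follows that $Ow=w+\alpha y+\alpha'v$ for some scalars $\alpha,\alpha'$, with
\[
\alpha=\theta\Big(\frac{\sin\varphi}\varphi\,\omega+\frac{1-\cos\varphi}{\varphi^2}\langle v,\Omega w\rangle\Big)\ge\theta\omega/2 .
\]
The event in \eqref{eq:change} thus forces $\Delta<2\eta\sqrt K$, where $\Delta$ is the distance from $\Psi_ty$ to the span of $\Psi_tw$ and $\Psi_tv$.

Now fix a sample for which \eqref{eq:sandwich} holds and $t$ is resolved, and let $y$ vary. We have
\[
\Psi_tE_N\Psi_t^*=\Pi\tilde A_t^{-1/2}A_N\tilde A_t^{-1/2}\Pi\succeq\Pi-3C_1nt\,\Pi\tilde A_t^{-1}\succeq\Pi/2 .
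\]
The covariance of $\Psi_ty$ differs from this matrix by a matrix of rank at most $K/2$. After projecting out $\Psi_tw$ and $\Psi_tv$, it still has $q\ge K/2-2\ge K/4$ eigenvalues of size at least $1/2$. Using $\PP[\chi_q^2\le x]\le(ex/q)^{q/2}$, for small enough $\eta$ we get
\[
\PP_y[\Delta<2\eta\sqrt K]\le\PP[\chi_q^2\le8\eta^2K]\le(32e\eta^2)^{K/8}\le e^{-\beta K}.
\]
Integrating \eqref{eq:change} over good $y$ gives $\PP[\mathcal F]^2\le4e^K(e^{-\beta n}+e^{-\beta K})\le8e^{-(2C_0+4)K}$, which proves the claim.

\medskip\noindent\emph{Step 3: conclusion.}
We work on the event on which, for all levels $t$:
\begin{itemize}
\item the bounds \eqref{eq:sandwich} hold;
\item if $N(t)\ge K$, then $\mathcal F$ fails for every point of $\mathcal N$;
\item Lemma~\ref{lem:cov} holds with $s=a/2$ for $\cY_i$ and $F_t\cY_i$ (with $q=a+c$, $\tau\asymp1$), and for $(I-E_N)\cY_i$ (with $q=a$, $\tau=t$).
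\end{itemize}
The eigenvalue bounds needed in the last item follow from the inequality for singular values of a product. This event has probability at least $1-Ce^{-\delta K}$.

Since $N(t_0)<K$, \eqref{eq:sandwich} shows that $t_0$ is not resolved. Let $t$ be the largest resolved level, or $t=t_{i_*}$ if there is none. In both cases $2t$ is an unresolved level.

Take $w\in\mathcal E\cap\ker P$ and put $w_+=(I-F_t)w$. Then $w_+$ lies in the range of $E_{N(2t)}$. By \eqref{eq:sandwich} at level $2t$,
\[
\|(I-\Pi)\bY w_+\|^2\le\rho_K(\tilde A_{2t})\|w_+\|^2\le12C_1nt\,\|w_+\|^2\le n|w|_\Sigma^2/8 .
\]
Since $\bY w=(I-\Pi)\bY w$, we obtain $|w|_{\hat\Sigma}^2\le\frac14|w|_\Sigma^2+2|F_tw|_{\hat\Sigma}^2$. Applying Lemma~\ref{lem:cov} on both sides gives
\begin{equation}\label{eq:low}
|w|_\Sigma^2\lesssim\omega_t(w)^2+n^{-a-c}.
\end{equation}
If no level is resolved, then $\omega_t(w)^2\lesssim t\le K^{-a-c}$, and we are done.

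Otherwise $t$ is resolved, and \eqref{eq:sandwich} forces $N=N(t)\ge K$. Pick $w'\in\mathcal N$ such that $z=w'-w$ has $\|z\|\le K^{-a/2}$, and note that $\|z\|_{a/2}\le2$. Since $\Psi_tw=0$, \eqref{eq:sandwich} and Lemma~\ref{lem:cov} give
\[
\|\Psi_tw'\|=\|\Psi_tz\|\le\|z\|+\frac{\|\bY(I-E_N)z\|}{\sqrt{C_1nt}}\lesssim\|z\|+n^{-a/2}\|z\|_{a/2}\lesssim K^{-a/2}.
\]
As $\mathcal F$ fails for $w'$, we get $\omega_t(w')^2\lesssim K^{-a}/(\theta^2K)\asymp nK^{-a-c-1}$. Moreover $\omega_t(z)^2\lesssim tK^{-a}\lesssim K^{-a-c}$. Substituting in \eqref{eq:low} proves the bound on $\mathcal E\cap\ker P$, and homogeneity extends it to $\ker P$.
\end{proof}

\section{Approximation results}\label{app:approx}

\subsection{Theorem~\ref{th:approx}: upper bounds}

\begin{proof}
All the errors are at most $1$, and all the claimed rates are at least $K^{1-c}$. It is therefore enough to prove each bound with probability $1-Ce^{-\delta K}$.

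\medskip\noindent\emph{Step 1: spectrum of the response.}
By \textbf B and \textbf C,
\[
\kappa^{-1}(H+\Lambda^b)\preceq\Sigma\preceq\kappa(H+\Lambda^b),\qquad H=\sum_{j\in S}\sum_\ell\ell^{-a}\,\cB_je_\ell\otimes\cB_je_\ell .
\]
The terms of $H$ with $\ell\le m$ have total rank at most $p_0m$. By \textbf D, the other terms have total trace at most $m^{1-c}$. Hence $\rho_{2p_0m}(H)\le m^{-c}$, and $\upsilon_k\lesssim k^{-d}$ with $d=\min(b,c)$. On the event of Proposition~\ref{prop:basic}, we get
\begin{equation}\label{eq:two}
\ell^{-a}\|Q\cB_je_\ell\|^2\lesssim K^{-d}\ \text{ for all }j,\ell,\qquad\|w\|_{-b/2}^2\lesssim K^{-d}\|w\|^2\ \text{ on }\ker P .
\end{equation}

\noindent\emph{Step 2: reduction of the response.}
Use \eqref{eq:two} for $\ell\le M_0$ and \textbf D for $\ell>M_0$. Since $K^{-d}=M_0^{-c}$,
\begin{equation}\label{eq:out}
\|Q\cB\|_{-a/2}^2+M_0^{-a}\|Q\cB\|_0^2\lesssim M_0K^{-d}+M_0^{-a-2r}\lesssim M_0^{1-c}.
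\end{equation}
This proves the upper bounds in (iii).

\medskip\noindent\emph{Step 3: reduction of the features.}
Let $\Gamma$ be bounded, positive and injective. By duality, the distance from $f$ to the range of $P$ in the norm $\|\Gamma^{1/2}\cdot\|$ equals $\sup_w\langle f,w\rangle/\|\Gamma^{-1/2}w\|$. The supremum is over nonzero $w\in\ker P$ in the range of $\Gamma^{1/2}$. Apply this to $f_{jk}=\cB_j^*\Upsilon_k$, let $g_{jk}$ be the nearest point, and set $\cB_j^\circ=\sum_{k\le K}\Upsilon_k\otimes g_{jk}$. Then $\cB^\circ\in\cM_K$ vanishes outside $S$. Since $\sum_{j,k}\|f_{jk}\|_r^2\le\|\cB\|_r^2\le1$,
\begin{equation}\label{eq:dual}
\sum_j\|(\cB_j-\cB_j^\circ)\Gamma^{1/2}\|_\HS^2\le\sum_j\|Q\cB_j\Gamma^{1/2}\|_\HS^2+\sup_w\frac{\|w\|_{-r}^2}{\|\Gamma^{-1/2}w\|^2}.
\end{equation}

Take $\Gamma=\Lambda^a+M^{-a}I$ and put $m=K^{d/b}\ge M$. For a unit vector $w\in\ker P$, \eqref{eq:two} reads $\sum_\ell\ell^{-b}\langle w,e_\ell\rangle^2\lesssim m^{-b}$. By Markov's inequality, at least half of the weights $\langle w,e_\ell\rangle^2$, in total mass, lie on indices $\ell\gtrsim m$. Thus $\|\Gamma^{-1/2}w\|^2\gtrsim M^a$. By Jensen's inequality, $\|w\|_{-r}^2\lesssim m^{-\min(2r,b)}$. This is at most $M^{-2r}$: if $b>c$, then $m=M$ and $2r<b$; if $b\le c$, then $m=K$ and $\min(2r,b)\ge2rb/c$. Combining with \eqref{eq:out} and \eqref{eq:dual}, with probability at least $1-Ce^{-\delta n}$,
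\begin{equation}\label{eq:stable}
\|\cB^\circ-\cB\|_{-a/2}^2\lesssim M^{1-c},\qquad\|\cB^\circ-\cB\|_0^2\lesssim M^{-2r}.
\end{equation}
This proves the upper bound in (i), and in (ii) when $M_+=M$.

\medskip\noindent\emph{Step 4: the case $M_+>M$.}
Here $b>c>2$ and $M_+^{a+b}=K^{a+c+1}/n$. Proposition~\ref{prop:sketch} and \textbf C give $\|w\|_{-b/2}^2\lesssim M_+^{-a-b}\|w\|_{a/2}^2$ on $\ker P$. By H\"older's inequality with $\vartheta=(a+2r)/(a+b)<1$,
\[
\|w\|_{-r}^2\le\|w\|_{-b/2}^{2\vartheta}\|w\|_{a/2}^{2(1-\vartheta)}\lesssim M_+^{1-c}\|w\|_{a/2}^2 .
\]
Now apply \eqref{eq:dual} with $\Gamma=\Lambda^a$, together with \eqref{eq:out}.
\end{proof}

\subsection{Theorem~\ref{th:approx}: lower bounds}\label{app:lower}

\begin{proof}
Take independent features with covariance $\Lambda^a$, noise with covariance $\Lambda^b$, and $S=\{1\}$. We prove each bound with probability at least $1/2$.

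We have $A\succeq\upsilon_{64K}VV^T$, where $V$ is an $n\times64K$ standard Gaussian matrix. Apply (T3) to $K$ columns of $V$ if $n\ge64K$, and to $K$ rows otherwise, with $x=\frac38\sqrt{\max(n,64K)}\ge3$. With probability at least $0.98$, this gives
\begin{equation}\label{eq:eig}
\rho_K(A)\ge n\upsilon_{64K}/4 .
\end{equation}

\noindent\emph{Step 1: the noise crowds out the signal.}
For integers $N$ and $N'\ge N^{c/b}$, put $f_\ell=e_{N'+\ell}$ and
\[
\cB_1=(2N)^{-c/2}\sum_{N<\ell\le2N}\ell^{a/2}f_\ell\otimes e_\ell .
\]
Then $\|\cB\|_r^2\le1/2$ and $|f_\ell|_\Sigma^2\le2N^{-c}$. Sums over $\ell$ in this step have the same range. By \eqref{eq:svd}, \eqref{eq:eig}, $\upsilon_{64K}\ge(64K)^{-b}$ and Markov's inequality, $\sum_\ell\|Pf_\ell\|^2\lesssim N^{1-c}K^b$ with probability at least $0.8$. This sum is also at most $K$. So we can choose $N\asymp\min(K^{b/c},K)=M_0$ such that it is at most $N/2$. Then $\sum_\ell\|Qf_\ell\|^2\ge N/2$, and
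\[
\|Q\cB\|_0^2\gtrsim N^{-2r},\qquad\|Q\cB\|_{-a/2}^2\gtrsim N^{1-c}.
\]
This proves (iii). Since $Q\cB'=0$ on $\cM_K$, it also proves (i) and (ii) when $b\le c$ or $K$ is bounded.

\medskip\noindent\emph{Step 2: the signal crowds out the noise.}
Let $b>c$ and $N=64K$. Let $m=\lceil C'M\rceil$ for (i) and $m=\lceil C'M_+\rceil$ for (ii), with $C'\ge2$ a large constant. Since $M_+\le K^{(a+c)/(a+b)}$, we may assume that $K$ is large enough for $m\le K$. Take
\[
\cB_1=(2N)^{-c/2}\sum_{N<\ell\le2N}\ell^{a/2}e_\ell\otimes e_\ell+\tfrac12m^{-r}e_1\otimes e_m .
\]
Then $\|\cB\|_r\le1$, the operator $\Sigma$ is diagonal in $(e_\ell)$, and $\upsilon_N\ge(2N)^{-c}$. By \eqref{eq:eig}, $\mu:=\rho_K(A)\gtrsim nK^{-c}$.

Let $F$ project onto the span of $\{e_\ell:\ell<m\text{ or }N<\ell\le2N\}$. The remaining coordinates of the response have variances $\ell^{-b}$ with $\ell\ge m$. As $m\le n$, (T2) gives $\|\bY(I-F)\|^2\lesssim nm^{-b}$ with probability at least $0.98$. For $C'$ large, this and \eqref{eq:svd} yield
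\begin{equation}\label{eq:F}
\|\bY(I-F)\|^2\le\mu/4,\qquad\|P(I-F)\|^2\le1/4 .
\end{equation}
In particular $\|Qe_m\|^2\ge3/4$. Every $\cB'\in\cM_K$ has $\cB_1'Q=0$, so $\|\cB'-\cB\|_0^2\ge\|Q\cB_1^*e_1\|^2\gtrsim m^{-2r}$. This proves (i).

\medskip\noindent\emph{Step 3: the sampling error is too small to help further.}
For (ii), we need a sharper bound on $\|Pe_m\|$. The vector $x=\bY e_m\sim N(0,m^{-b}I)$ is independent of $A'=A-xx^T$. Let $U$ project onto the $\min(2N,n)$ leading eigenvectors of $A'$. Since $F$ has rank at most $2N$, \eqref{eq:F} gives $\|A'(I-U)\|\le\mu/4$ and $\|x\|^2\le\mu/4$. The matrix $Z=\Pi(I-U)$ satisfies
\[
AZ=ZA'(I-U)+\Pi xx^T(I-U),\qquad\|AZ\|\ge\mu\|Z\| ,
\]
so $\|Z\|\le4\|\Pi x\|\|x\|/(3\mu)$. Hence $\|\Pi x\|\le\|Ux\|+\|Z\|\|x\|\le\|Ux\|+\|\Pi x\|/3$. By independence, $\EE\|Ux\|^2\le2Nm^{-b}$. Outside a further event of probability $0.1$, we conclude that
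\[
\|Pe_m\|^2\le\|\Pi x\|^2/\mu\lesssim K^{c+1}m^{-b}/n\le(m/K)^a ,
\]
where the last inequality uses $m\ge M_+$.

By \eqref{eq:F}, $PFP\succeq\frac34P$. Let $z=-F(PFP)^{-1}Pe_m$, with the inverse taken on the range of $P$, and put $w=e_m+z$. Then $Pw=0$, $\langle w,e_m\rangle=1$, and
\[
\|w\|_{a/2}^2\le m^a+(2N)^a\|z\|^2\lesssim m^a .
\]
For every $\cB'\in\cM_K$ we have $\cB_1'w=0$, and therefore
\[
\tfrac12m^{-r}=\langle e_1,(\cB_1-\cB_1')w\rangle\le\|\cB-\cB'\|_{-a/2}\|w\|_{a/2}.
\]
Thus $\|\cB-\cB'\|_{-a/2}^2\gtrsim m^{-a-2r}\asymp M_+^{1-c}$.
\end{proof}

With $m=\lceil C'M\rceil$, the first $K$ \emph{population} FPCs in Step 2 are orthogonal to $e_m$. Taking $w=e_m$ in the last display shows that their worst-case prediction error is $\gtrsim M^{1-c}$. The gain from $M$ to $M_+$ is therefore due to sampling error.

\section{Statistical results}\label{app:stat}

\subsection{Theorem~\ref{th:est}}

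The stochastic bounds below hold uniformly over all surfaces, so the dependence of $\cM_K$ on the sample is harmless. The final step is the usual cone argument for the group Lasso \citep{lounici}.

\begin{proof}
We may assume that $n$ is large. Put $\Gamma=\Lambda^a+\lambda_2I$, $[D_j]=\|D_j\Gamma^{1/2}\|_\HS$ and $[D]^2=\sum_j[D_j]^2$. Let $\zeta=n^{(1-c)/(2c)}$, so that $\zeta\to0$ and $\zeta\le L^{(1-c)/2}$. Consider the quadratic form
\[
\|D\|_*^2=\frac1n\sum_i\Big\|\sum_jD_j\cX_{ij}\Big\|^2+\lambda_2\sum_j\|D_jJ\|_\HS^2 ,
\]
and let $\|D\|_\circ^2$ be its expectation for fixed $D$. By \textbf B and $\Lambda^a+\lambda_2J\succeq\Gamma/2$, we have $\|D\|_\circ\asymp[D]$.

The variables $Z_{ij}=\Gamma^{-1/2}\cX_{ij}$ have covariances of norm $O(1)$ and trace $O(L)$. Apply (T1) to each pair $(Z_{ij},Z_{ij'})$, with $x$ a large multiple of $n^{1/c}$, and take a union bound using \textbf E. All empirical covariances and cross-covariances are then within $C\zeta$ of their means in operator norm. Hence, for all $D$,
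\begin{equation}\label{eq:re}
\big|\|D\|_*^2-\|D\|_\circ^2\big|\lesssim\zeta\Big(\sum_j[D_j]\Big)^2,\qquad\text{and so}\qquad\|D_j\|_{(j)}\asymp[D_j].
\end{equation}
By (T2), we also have $\sum_i\|Z_{ij}\|^2\lesssim nL$ for all $j$. Given the features, $n^{-1}\sum_i\epsilon_i\otimes Z_{ij}$ is then a Gaussian HS operator whose covariance has trace $O(L/n)$ and norm $O(1/n)$. By (T2) again, for all $j$ and $D_j$,
\begin{equation}\label{eq:noise}
\Big|\frac1n\sum_i\langle\epsilon_i,D_j\cX_{ij}\rangle\Big|\lesssim\zeta[D_j].
\end{equation}
These events and \eqref{eq:stable} hold together with probability at least $1-C\exp(-n^{1/c})$.

Take $\cB^\circ$ from \eqref{eq:stable}. Since $L\le M$, we have $[\cB-\cB^\circ]\lesssim L^{(1-c)/2}$. Let $D=\hat\cB-\cB^\circ$. The first-order condition for \eqref{eq:est} gives
\begin{align*}
\|D\|_*^2\le{}&\langle\cB-\cB^\circ,D\rangle_*+\frac1n\sum_{i,j}\langle\epsilon_i,D_j\cX_{ij}\rangle-\lambda_2\sum_j\langle\cB_jJ,D_jJ\rangle_\HS\\
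&+\lambda_1\sum_j\big(\|\cB_j^\circ\|_{(j)}-\|\hat\cB_j\|_{(j)}\big).
\end{align*}
Each of the first three terms is at most $CL^{(1-c)/2}\sum_j[D_j]$. For the first two, this follows from \eqref{eq:re}, $|S|\le p_0$ and \eqref{eq:noise}. For the third, use \textbf D and the inequality $\lambda_2\ell^{-r}(\ell^{-a}+\lambda_2)^{-1/2}\le L^{(1-c)/2}$. It holds for $\ell>L$, and for all $\ell$ if $2r\le a$. With $C_2$ large, we obtain
\[
\|D\|_*^2\le\tfrac32\lambda_1\sum_{j\in S}\|D_j\|_{(j)}-\tfrac12\lambda_1\sum_{j\notin S}\|D_j\|_{(j)} .
\]
It follows that $\sum_j[D_j]\lesssim\sum_{j\in S}[D_j]\lesssim[D]$. Since $\zeta\to0$, \eqref{eq:re} now gives $[D]^2\lesssim\|D\|_*^2\lesssim\lambda_1[D]$. Therefore $[\hat\cB-\cB]^2\lesssim L^{1-c}$, which is (i).

For (ii), we have $\|\hat\cB_j\|_{(j)}\le C_3\lambda_1$ for $j\notin S$ and a suitable $C_3$. For $j\in S$, we have $\|\hat\cB_j\|_{(j)}\ge\delta\|\cB_j\|_{-a/2}-C\lambda_1$, which exceeds $C_3\lambda_1$ if $C_4$ is large.
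\end{proof}

\subsection{Theorem~\ref{th:minimax}}

\begin{proof}
\emph{Upper bounds.} Replace an estimator by $0$ whenever its norm, in the loss considered, exceeds $2$. This never increases the loss and bounds it by $9$. Bounds holding with probability $1-C\exp(-n^{1/c})$ then also hold in expectation. Theorem~\ref{th:est} thus gives the supervised estimation rate.

The same proof applies with $\cM_K$ replaced by the space of all surfaces, $\cB^\circ=\cB$ and $L=n^{1/c}$. It yields an estimator $\tilde\cB$ with the two unrestricted rates. Let $\bar\cB$ be the orthogonal projection of $\tilde\cB$ onto $\cM_K$ for the norm $\|\cdot\|_{-a/2}$. Then
\[
\|\bar\cB-\cB\|_{-a/2}^2\le\|\tilde\cB-\cB\|_{-a/2}^2+\min_{\cB'\in\cM_K}\|\cB'-\cB\|_{-a/2}^2 ,
\]
and Theorem~\ref{th:approx}(ii) gives the supervised prediction rate.

\emph{Lower bounds.} Theorem~\ref{th:approx} gives the terms $M^{-2r}$ and $M_+^{1-c}$. For the unrestricted rates, use the design of Appendix~\ref{app:lower} with $N=\lceil n^{1/c}\rceil$ and
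\[
\cB_1=(2N)^{-r-1/2}\sum_{N<\ell\le2N}\sigma_\ell\,e_1\otimes e_\ell,\qquad\sigma_\ell\in\{-1,1\}.
\]
These surfaces satisfy \textbf D. Changing one sign gives a Kullback--Leibler divergence of at most $nN^{-c}\le1$ between the laws of the sample. By Assouad's lemma \citep[Theorem~2.12]{tsybakov}, the worst-case expected number of wrong signs of any estimator is $\gtrsim N$. Each wrong sign costs $\gtrsim N^{-2r-1}$ in estimation and $\gtrsim N^{-c}$ in prediction. This gives $n^{-2r/c}$ and $n^{-(c-1)/c}$.
\end{proof}

\end{document}
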